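# The error-shell bound of the modified VC-formalism from Pascal's rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the error-shell bound of Kowalczyk, Szymański, Bartlett and Williamson, with the original constant and for the whole range of its parameters. The double-sampling argument is replaced by a look at what a single extra point does to an error pattern. This shows that the sum over shells obeys, as an inequality, Pascal's rule for binomial tails, and the bound follows at once. Learning curves for two simple neurons serve as illustrations.

## 1 Introduction

Estimates in the Vapnik-Chervonenkis theory of learning are usually proved by double sampling [1, 2, 5, 12]. The event that a bad hypothesis fits the data is first traded for an event on a longer sample. The new event is then estimated by shuffling that sample at random and taking a union bound. (See [6, 11] for a second sample of adjustable size, and [9] for a recent account.) Kowalczyk, Szymański, Bartlett and Williamson [8, Theorem 2] state a refined estimate in which error patterns are counted separately in each "error shell". It covers both the classical VC-bound and the union bound underlying the statistical physics approach. For its proof they refer to an adaptation of the argument of Kowalczyk and Ferrá [7], which in turn refines the double-sampling proof in [1].

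We show that the auxiliary event and the shuffle can both be dropped. The sum over shells in the theorem is *exactly* a sum of probabilities of individual error patterns, and it can be bounded from below directly, one sample point at a time.

The ingredients have precedents. Symmetry turns a probability into a normalized expected count in the sampling lemma of Gärtner and Welzl [3]. It does the same in the factorial ghost identity of Hanneke and Kontorovich [4, Section 4.2], which is the closest earlier argument we know. That identity concerns the support vector machine and the single pattern in which every added point is misclassified. Step-by-step comparison with coin tosses is familiar from stochastic domination (e.g. [10]). Our contribution is to apply such a comparison to pattern probabilities, although these do not form a probability distribution, and so to obtain the entire shell bound.

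## 2 Overview of the formalism and the proof

The notation is that of [8]. Let $(X,\mu)$ be a probability space, $H$ a set of measurable functions $X\to\{0,1\}$, and $t\in H$ a target. The *expected error* of $h\in H$ is $\epsilon_h \stackrel{def}{=} \mu\{x\;;\;h(x)\ne t(x)\}$. Fix $0\le\epsilon\le1$ and let $H_\epsilon\stackrel{def}{=}\{h\in H\;;\;\epsilon_h\ge\epsilon\}$.

The *error pattern* of $h$ on $\vec x\in X^n$ is the binary word

$$\pi_{t,\vec x}(h)\stackrel{def}{=}\big(|h(x_1)-t(x_1)|,\dots,|h(x_n)-t(x_n)|\big).$$

We write $|w|$ for the number of ones in a word $w$, and denote concatenation by juxtaposition. The *error shell* $\mathcal E_j^n$ consists of the words of length $n$ with $j$ ones. The mean number of them produced by $H_\epsilon$ is

$$|H_\epsilon|_j^n\stackrel{def}{=}\int_{X^n}|\pi_{t,\vec x}(H_\epsilon)\cap\mathcal E_j^n|\;\mu^n(d\vec x),\tag{1}$$

and $|H|_j^n\stackrel{def}{=}|H_0|_j^n$. For a word $w$ of length $n$, put

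$$R(w)\stackrel{def}{=}\{\vec x\in X^n\;;\;w\in\pi_{t,\vec x}(H_\epsilon)\},\qquad P(w)\stackrel{def}{=}\mu^n(R(w)).$$

As usual, such sets are assumed to be measurable. For $m\ge1$, the set of training samples fitted by some member of $H_\epsilon$ is $Q_\epsilon^m\stackrel{def}{=}R(0^m)$. Thus the quantity to be bounded is $\mu^m(Q_\epsilon^m)=P(0^m)$.

**Lemma 1** *For every $w\in\mathcal E_j^n$:*

*(i)* $P(w)=\binom nj^{-1}|H_\epsilon|_j^n$;

*(ii)* $P(w0)+P(w1)\ge P(w)$ *and* $P(w1)\ge\epsilon P(w)$.

**Proof.** (i) By (1), $|H_\epsilon|_j^n$ is the sum of $P$ over the $\binom nj$ words of the shell. These terms are equal, since reordering coordinates preserves $\mu^n$.

(ii) Let $\vec x\in R(w)$, so that some $h\in H_\epsilon$ has pattern $w$ on $\vec x$. Then $(\vec x,y)\in R(w0)\cup R(w1)$ for all $y\in X$. Moreover, $(\vec x,y)\in R(w1)$ whenever $h(y)\ne t(y)$, hence for a set of $y$ of measure at least $\epsilon$. Integrate over $\vec x\in R(w)$. $\Box$

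We can now prove the main result of [8].

**Theorem 2** *Let $k\ge0$ be an integer and let $0\le\epsilon,\gamma\le1$. Then*

$$\mu^m(Q_\epsilon^m)\le A_{\epsilon,k,\gamma}\sum_{j\ge\gamma k}^{k}\binom kj\binom{m+k}{j}^{-1}|H_\epsilon|_j^{m+k},\tag{2}$$

*with $A_{\epsilon,0,\gamma}\stackrel{def}{=}1$ and $A_{\epsilon,k,\gamma}\stackrel{def}{=}\Big(1-\sum_{j=0}^{\lfloor\gamma k\rfloor}\binom kj\epsilon^j(1-\epsilon)^{k-j}\Big)^{-1}$ for $k>0$.*

(When $k>0$ and either $\epsilon=0$ or $\gamma=1$, the constant is infinite and the bound is void.)

**Proof.** For an integer $r$, let $B_k(r)$ be the probability of at least $r$ heads in $k$ tosses of a coin that shows heads with probability $\epsilon$, and let

$$S_k(r)\stackrel{def}{=}\sum_{v\in\{0,1\}^k,\ |v|\ge r}P(0^mv).$$

Splitting off the last letter and using Lemma 1.ii, we get, with $v$ ranging over $\{0,1\}^k$,

$$\begin{aligned}
S_{k+1}(r)&=\sum_{|v|\ge r}\big(P(0^mv0)+P(0^mv1)\big)+\sum_{|v|=r-1}P(0^mv1)\\
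&\ge S_k(r)+\epsilon\big(S_k(r-1)-S_k(r)\big)\\
&=(1-\epsilon)S_k(r)+\epsilon S_k(r-1).
\end{aligned}$$

The numbers $B_k(r)$ satisfy this recursion with equality (Pascal's rule), and $S_0(r)=P(0^m)B_0(r)$ for all $r$. Hence, by induction on $k$,

$$S_k(r)\ge\mu^m(Q_\epsilon^m)\,B_k(r).\tag{3}$$

Take $r=\lceil\gamma k\rceil$. By Lemma 1.i, $S_k(r)$ is the sum in (2). Finally, $B_k(r)\ge B_k(\lfloor\gamma k\rfloor+1)=1/A_{\epsilon,k,\gamma}$ if $k>0$, and $B_0(0)=1$. $\Box$

This completes the proof of the main result. For the illustrations, let $\Pi_H(n)\stackrel{def}{=}\max_{\vec x\in X^n}|\pi_{t,\vec x}(H)|$ be the *growth function*. Let the *learning curve* $\epsilon_H^{av}(m)$ be the mean over $\vec x\in X^m$ of

$$\epsilon_H^{max}(\vec x)\stackrel{def}{=}\sup\{\epsilon_h\;;\;h\in H,\ \pi_{t,\vec x}(h)=0^m\}.$$

**Corollary 3** *(i) For $0<\epsilon\le1$ we have $\mu^m(Q_\epsilon^m)\le2^{2-m\epsilon}\,\Pi_H(2m)$.*

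*(ii) For every integer $k\ge2$,*

$$\epsilon_H^{av}(m)\le\frac{k}{k-1}\cdot\frac{\big(k!\,|H|_k^{m+k}\big)^{1/k}}{m+1}.\tag{4}$$

**Proof.** Put $r=k$ in (3). Since $B_k(k)=\epsilon^k$ and $\binom{m+k}{k}\ge(m+1)^k/k!$, Lemma 1.i gives

$$\mu^m(Q_\epsilon^m)\le\frac{k!\,|H|_k^{m+k}}{\epsilon^k(m+1)^k}.\tag{5}$$

(i) For $k=\lfloor m\epsilon\rfloor$, the right side of (5) is at most $\Pi_H(2m)\,k!/k^k$, where $0^0=1$. Now use $k!/k^k\le2^{1-k}\le2^{2-m\epsilon}$. The first of these inequalities follows by induction from $(1+1/k)^k\ge2$.

(ii) Write the right side of (5) as $(c/\epsilon)^k$. If $\epsilon_H^{max}(\vec x)>\epsilon$, then $\vec x\in Q_\epsilon^m$. Therefore

$$\epsilon_H^{av}(m)\le\int_0^\infty\min\big(1,(c/\epsilon)^k\big)\,d\epsilon=\frac{ck}{k-1}.\qquad\Box$$

Part (i) is the basic VC-estimate. It has $m\epsilon$ in the exponent where [8, Corollary 3.i] has $m\epsilon/2$, and it needs neither a Chernoff bound nor the condition $m>8/\epsilon$. Better exponents are already known from double sampling [6, 11], so the interest lies only in the derivation.

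## 3 Examples of learning curves

We try (4) on the two models studied in [8]. Results of that paper are quoted here only as benchmarks.

### 3.1 2-dimensional homogeneous perceptron

Let $H$ consist of the indicators of closed half-planes in $\mathbf R^2$ whose boundary passes through the origin. Let $\mu$ be rotation invariant, with no atom at the origin.

Every hypothesis is obtained by turning the target through an angle of at most $\pi$, in one of two directions. Almost surely, each sample point changes its label exactly once during either half-turn. The error patterns therefore form two increasing chains, so $|H|_k^{m+k}\le2$. With $k=3$, (4) yields

$$\epsilon_H^{av}(m)\le\frac{1.5\cdot12^{1/3}}{m+1}<\frac{3.44}{m+1}.$$

The true curve is $1.5/(m+1)$ [8, Eqn. 13].

### 3.2 1-dimensional higher order neuron

Let $\mu$ be uniform on $[0,1]$ and let $t\equiv1$. Let $H$ consist of the indicators of the sets $\{p\ge0\}$, where $p$ is a polynomial of degree at most $d$. Fix $d\ge2$ and put $q=\lfloor d/2\rfloor$.

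Read along the sorted sample, a pattern changes value at most $d$ times. A pattern with $m$ zeros and $k$ ones is determined by the number of ones at each end and in each of the $m-1$ gaps between consecutive zeros. An occupied gap costs two changes, so at most $q$ gaps are occupied. Hence, for $m>q$,

$$|H|_k^{m+k}\le m^q(k+1)^{q+2}.$$

Take $k=\lceil q\ln m\rceil$ and let $m\to\infty$. Then $m^{q/k}\le e$, $(k+1)^{(q+2)/k}\to1$ and $(k!)^{1/k}\sim k/e$, so (4) gives

$$\epsilon_H^{av}(m)\le(1+o(1))\,\frac{q\ln m}{m}.$$

This agrees to leading order with the lower bound $\frac{q}{m+1}\big(1+\sum_{j=q+1}^{m+1}\frac1j\big)$ of [8, Eqn. 18].

## 4 Discussion and conclusions

The only earlier route to the full estimate (2) that we know is double sampling. It has two stages.

*(a)* Introduce the event that some $h\in H_\epsilon$ makes no error on the first $m$ points and at least $\gamma k$ errors on the next $k$. Bound its probability from below by conditioning on the first $m$ points, following one hypothesis across the remaining $k$, and comparing the binomial tails with parameters $\epsilon_h$ and $\epsilon$.

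*(b)* Bound the same probability from above. For this, average over permutations, fix the pooled sample, and take a union bound over its patterns. Then compute a hypergeometric probability for each pattern, regroup by shells and integrate.

In Section 2 the event is never formed, so there is nothing to bound from above. All that remains of stage (b) is the symmetry in Lemma 1.i. Stage (a) is reduced to the one-point statement of Lemma 1.ii. The distribution of a hypothesis's errors on $k$ points is never considered, and no comparison between the two binomial laws is needed.

These two savings are independent. A reader who grants that binomial tails increase with the success probability can skip the induction. Indeed, let $h\in H_\epsilon$ fit $\vec x\in X^m$. The sections at $\vec x$ of the sets $R(0^mv)$ with $|v|\ge r$ cover all $\vec y\in X^k$ on which $h$ errs at least $r$ times. Their measures thus add up to at least $B_k(r)$, and integration over $Q_\epsilon^m$ gives (3).

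The shorter proof loses nothing in strength. Inequality (3) implies (2) for every choice of the parameters. It also becomes an equality when $H_\epsilon$ consists of one hypothesis of error exactly $\epsilon$, because both inequalities in Lemma 1.ii are then equalities.
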